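\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exa}[thm]{Example}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\av}{av}
\newcommand{\Ps}{P^{\mathrm{strat}}}
\newcommand{\Pn}{P^{\mathrm{rand}}}
\newcommand{\Vs}{V_{\mathrm{s}}}
\newcommand{\Vr}{V_{\mathrm{r}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A note on the novice's question for lazy non-reversible kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Andrieu showed that alternating two reversible Markov kernels is at least as
good, in asymptotic variance, as choosing between them at random. We determine
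what is left of this result without reversibility, for any number $k$ of
kernels. Assume that both asymptotic variances exist and that the $i$-th kernel
stays put with probability at least $h_i$; a Gibbs update counts as $h_i=1/2$.
We find the best constant $C$ in a comparison of the two scans. It is the same
in both directions, is given by the spectral gap of a weighted $k$-cycle, and
is finite exactly when at most one $h_i$ vanishes. For equal $h_i$ the ratio of
the variances lies in $[1/C,C]$. For unequal $h_i$ this holds up to a term that
is negligible when both variances are large compared with that of independent
sampling. Every ratio strictly between $1/C$ and $C$ occurs, even for kernels
arbitrarily close to reversible ones. For a Gibbs update paired with an
arbitrary invariant kernel, alternation is at most three times worse than the
random scan, and Hamiltonian Monte Carlo shows that three is optimal.
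\end{abstract}

\noindent\textbf{\textit{Keywords}}: Markov chain Monte Carlo, asymptotic
variance, deterministic scan, random scan, non-reversible kernels.

\section{Introduction}

A newcomer to Markov chain Monte Carlo soon receives two pieces of advice: to
run through the available updates in turn, and to consider updates that are not
reversible. It is fair to ask whether the first survives the second. Fix a
probability distribution $\pi$ on $(\mathsf X,\mathcal X)$ and $k\ge2$ Markov
kernels $\Pi_1,\dots,\Pi_k$ that leave it invariant. The random scan is the
chain with transition
\[
\Pn=\frac1k\sum_{i=1}^k\Pi_i ,
\]
while the deterministic scan $\Ps$ applies $\Pi_1,\dots,\Pi_k,\Pi_1,\dots$ in
this order. For either scan $P^\star$ we draw $X_0$ from $\pi$, record the state
after every update, and set
\[
\var(f,P^\star)=\lim_{M\to\infty}\frac1M\var\Big(\sum_{t=0}^{M-1}f(X_t)\Big)
\]
whenever the limit exists in $[0,\infty]$. Andrieu \cite{And} calls the choice
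between the two scans the novice's question. He proves that
$\var(f,\Ps)\le\var(f,\Pn)$ when $k=2$, both kernels are reversible and the
covariances are summable. The case of two Gibbs updates goes back to \cite{GMW};
see also \cite{Qin}. For general $k$, the spectral gaps of the two scans are
compared in \cite{CLM,GM} for Gibbs updates and in \cite{KJQ,Kwon} for
reversible component-wise updates. Reversibility is used in all of these works.
The companion result on two-kernel cycles, the Peskun ordering of \cite{MDO},
does extend to kernels satisfying a skewed detailed balance \cite{AL}, so one may
hope that the comparison of scans extends too.

Some restriction is needed: if $\Pi_1$ and $\Pi_2$ are mutually inverse
rotations of a circle, alternation visits only two points. We quantify the
restriction by numbers $h_i\in[0,1)$ such that
\begin{equation}\label{H}
\|\Pi_i-h_iI\|\le1-h_i,\qquad i=1,\dots,k,
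\end{equation}
in the operator norm of $L^2(\mathsf X,\pi)$. This is the notion of an averaged
operator \cite{BBR}. Every invariant kernel satisfies \eqref{H} with $h_i=0$.
The condition is met if $\Pi_i=h_iI+(1-h_i)Q_i$ for a Markov kernel $Q_i$, in
which case we say that $\Pi_i$ \emph{stays put with probability at least $h_i$}.
It is also met by a reversible kernel with spectrum in $[2h_i-1,1]$, so a Gibbs
update has $h_i=1/2$.

Take indices modulo $k$, put $m_i=1-h_i$ and $c_i=h_i/(1-h_i)$, and let
\begin{equation}\label{gamma}
\gamma(h)=\min\Big\{\sum_{i=1}^kc_i(\phi_i-\phi_{i-1})^2:\ \phi\in\mathbb R^k,\
\sum_{i=1}^km_i\phi_i=0,\ \sum_{i=1}^km_i\phi_i^2=1\Big\}
\end{equation}
be the spectral gap of the $k$-cycle with conductances $c_i$ and masses $m_i$.
We show that the best constant in a comparison of the two scans under \eqref{H}
is
\begin{equation}\label{C}
C(h)=\frac{\sqrt{1+\gamma(h)}+1}{\sqrt{1+\gamma(h)}-1}\in(1,\infty].
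\end{equation}
Neither scan can beat the other by more than this factor
(Theorem~\ref{thm:main}). For unequal $h_i$ this statement carries an additive
term of lower order, which cannot always be dropped. Either scan can beat the
other by any smaller factor, with kernels as close as we please in total
variation to reversible ones (Theorem~\ref{thm:sharp}). The worst-case advantage
of the deterministic scan found in \cite{And} therefore disappears completely.
We know of no earlier sharp comparison of the scans for non-reversible kernels,
even when $k=2$.

The proof starts from the homogeneous embedding of \cite{And}, which turns both
variances into Poisson equations. The random scan is no longer the self-adjoint
part of the embedding, so the variational argument of \cite{And} is not
available. We use instead the fact that the two equations evaluate each kernel
at only two functions, and keep only what \eqref{H} says about these. This point
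of view is borrowed from performance estimation in optimisation \cite{DT,RTBG}.
One application of the Cauchy--Schwarz inequality then bounds the difference of
the variances by the oscillation of the solution around the cycle
(Lemma~\ref{lem:key}), and the case of equality suggests the examples.

\section{Comparison through the homogeneous embedding}

We work in the real Hilbert space $L^2_0(\mathsf X,\pi)$ of centred square
integrable functions, with inner product $\ip\cdot\cdot$ and norm $\|\cdot\|$.
We write $\av a_i=k^{-1}\sum_{i=1}^ka_i$. For $f\in L^2_0(\mathsf X,\pi)$ and
$s\ge1$ the lag $s$ covariances of the two scans, averaged over the starting
point of the cycle in the first case, are
\[
r_s(\Ps)=\av\ip f{\Pi_i\Pi_{i+1}\cdots\Pi_{i+s-1}f},\qquad
r_s(\Pn)=\ip f{(\Pn)^sf}.
\]
As in \cite{And} we use the discounted variances
\[
\var_\lambda(f,P^\star)=\|f\|^2+2\sum_{s\ge1}\lambda^sr_s(P^\star),
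\qquad\lambda\in(0,1).
\]
The following standard Abelian fact, proved in the appendix, lets us do without
summability of the covariances.

\begin{prop}\label{prop:abel}
For either scan, if $\var(f,P^\star)$ exists in $[0,\infty]$, then
$\var_\lambda(f,P^\star)$ converges to it as $\lambda\uparrow1$.
\end{prop}

The embedding of \cite{And} is the operator
$T\varphi=(\Pi_1\varphi_2,\Pi_2\varphi_3,\dots,\Pi_k\varphi_1)$ on $k$-tuples of
functions. Denote the $i$-th component of $(I-\lambda T)^{-1}(f,\dots,f)$ by
$u_{i-1}$, and let $g=(I-\lambda\Pn)^{-1}f$. With $A_i=\lambda\Pi_i$ we have
\begin{equation}\label{poisson}
u_{i-1}=f+A_iu_i\quad(i=1,\dots,k),\qquad g=f+\av A_ig .
\end{equation}
Put $\bar u=\av u_i$ and
\begin{equation}\label{V}
\Vs=2\ip f{\bar u}-\|f\|^2,\qquad\Vr=2\ip fg-\|f\|^2 .
\end{equation}
Iterating \eqref{poisson} gives $\Vs=\var_\lambda(f,\Ps)$ and
$\Vr=\var_\lambda(f,\Pn)$. The first identity is the resolvent formula of
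\cite{And}, which does not rely on reversibility. Our key estimate applies to any
system of this form.

\begin{lem}\label{lem:key}
Let $A_1,\dots,A_k$ be operators on a real Hilbert space with
$\|A_i-h_iI\|\le1-h_i$, let $f,g,u_1,\dots,u_k$ satisfy \eqref{poisson}, and
define $\Vs,\Vr$ by \eqref{V}. Then
\begin{gather}
\|x\|^2-\|A_ix\|^2\ge c_i\|x-A_ix\|^2\quad\text{for every }x,\label{loss}\\
\Vr=\|g\|^2-\|g-f\|^2\ge0,\qquad
\Vs=\av\big(\|u_i\|^2-\|A_iu_i\|^2\big)\ge\av c_i\|f+u_i-u_{i-1}\|^2,
\label{energy}
\end{gather}
and for every vector $z$
\begin{equation}\label{key}
\ip f{z-g}^2\le\big(\Vr+\|f\|^2\big)\,D(z),\qquad
\text{where }D(z)=\av m_i\|u_i-z\|^2 .
\end{equation}
\end{lem}

\begin{proof}
Let $L_i=I-A_i$ and consider the symmetric bilinear forms
\[
q_i(x,y)=\ip x{L_iy}+\ip{L_ix}y-m_i^{-1}\ip{L_ix}{L_iy}.
\]
They are positive semidefinite, because
$m_iq_i(x,x)=m_i^2\|x\|^2-\|(A_i-h_iI)x\|^2$. Since $m_i^{-1}=1+c_i$, we have
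$\|x\|^2-\|A_ix\|^2=q_i(x,x)+c_i\|L_ix\|^2$, which gives \eqref{loss}. The
identities in \eqref{energy} follow on expanding $\|g-f\|^2$ and
$\|A_iu_i\|^2=\|u_{i-1}-f\|^2$. The first inequality there holds because $g-f$
is the image of $g$ under the contraction $\av A_i$. The second is \eqref{loss},
as $L_iu_i=f+u_i-u_{i-1}$.

Now put $p_i=L_ig$ and $v_i=L_iu_i$, so that $\av p_i=\av v_i=f$. On $k$-tuples
of pairs of vectors define the positive semidefinite form
\[
\big[(x_i,x_i')_i,(y_i,y_i')_i\big]
=\av\big\{q_i(x_i,y_i)+m_i^{-1}\ip{x_i'}{y_i'}\big\},
\]
and take $G=(g,p_i)_i$ and $U=\big(u_i,\,v_i-m_i(u_i-z)\big)_i$. All the terms
containing $m_i^{-1}$ cancel, leaving
\begin{align*}
[G,G]&=\av2\ip g{p_i}=2\ip fg,\\
[G,U]&=\av\big\{\ip g{v_i}+\ip{p_i}{u_i}-\ip{p_i}{u_i-z}\big\}=\ip f{g+z},\\
[U,U]&=\av\big\{2\ip{u_i}{v_i}-2\ip{v_i}{u_i-z}+m_i\|u_i-z\|^2\big\}
=2\ip fz+D(z).
\end{align*}
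Subtracting $4\ip fg\ip fz$ from both sides of $[G,U]^2\le[G,G][U,U]$ gives
\eqref{key}.
\end{proof}

We record some properties of $\gamma=\gamma(h)$ and $C=C(h)$. The number
$\gamma$ is the second smallest eigenvalue of a symmetric matrix that depends
continuously on $h\in[0,1)^k$, so it is continuous in $h$. It is positive exactly
when the edges with $c_i>0$ connect the cycle, that is, when at most one $h_i$
vanishes. In that case \eqref{C} gives
\begin{equation}\label{roots}
C^{1/2}-C^{-1/2}=2\gamma^{-1/2},\qquad
C^{1/2}+C^{-1/2}=2(1+\gamma^{-1})^{1/2}.
\end{equation}
For $k=2$ one finds $\gamma=(c_1+c_2)(c_1+c_2+2)$, so $C=1+2/(c_1+c_2)$. If all
the $h_i$ are equal, then $\gamma=4h_1\sin^2(180^\circ/k)/(1-h_1)^2$.

\begin{thm}\label{thm:main}
Let $\Pi_1,\dots,\Pi_k$ be $\pi$-invariant kernels satisfying \eqref{H}, with at
most one $h_i$ equal to zero. Let $f\in L^2_0(\mathsf X,\pi)$ and assume that
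$\sigma_{\rm s}^2=\var(f,\Ps)$ and $\sigma_{\rm r}^2=\var(f,\Pn)$ exist in
$[0,\infty]$.
\begin{enumerate}
\item[(a)] With $\beta=(\av m_i^{-1})^{1/2}$,
\[
\max\{\sigma_{\rm s},\sigma_{\rm r}\}\le
C^{1/2}\big(\min\{\sigma_{\rm s},\sigma_{\rm r}\}+4\beta\|f\|\big).
\]
In particular the two variances are finite or infinite together.
\item[(b)] If $h_1=\dots=h_k$, then
\[
C^{-1}\var(f,\Pn)\le\var(f,\Ps)\le C\var(f,\Pn).
\]
\item[(c)] If $k=2$, then
\[
\var(f,\Ps)\le C\var(f,\Pn)=\Big(1+\frac2{c_1+c_2}\Big)\var(f,\Pn).
\]
\end{enumerate}
\end{thm}

\begin{proof}
It is enough to prove the three statements for $\Vs$ and $\Vr$ in the setting of
Lemma~\ref{lem:key}. Indeed $A_i=\lambda\Pi_i$ satisfies the hypothesis of the
lemma with $\lambda h_i$ in place of $h_i$, and we can then let
$\lambda\uparrow1$, using Proposition~\ref{prop:abel} and the continuity of $C$
and $\beta$. We assume $f\ne0$.

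Let $z_0=\sum_im_iu_i/\sum_im_i$ and $D_0=D(z_0)$. Applying \eqref{gamma} to each
coordinate of the vectors $u_i-z_0$ in an orthonormal basis of their span, we get
\begin{equation}\label{poincare}
\gamma D_0\le\av c_i\|u_i-u_{i-1}\|^2 .
\end{equation}

(a) Put $b=2\beta\|f\|$ and note that $\beta^2=1+\av c_i$. By \eqref{poincare},
\eqref{energy} and the triangle inequality,
$(\gamma D_0)^{1/2}\le\Vs^{1/2}+b$. By the Cauchy--Schwarz inequality,
$\|\bar u-z_0\|\le\beta D_0^{1/2}$. Since
$\Vs-\Vr=2\ip f{z_0-g}+2\ip f{\bar u-z_0}$, inequality \eqref{key} yields
\[
|\Vs-\Vr|\le2D_0^{1/2}\big\{(\Vr+\|f\|^2)^{1/2}+\beta\|f\|\big\}
\le2\gamma^{-1/2}\big(\Vs^{1/2}+b\big)\big(\Vr^{1/2}+b\big).
\]
Let $x\ge y$ be the numbers $\Vs^{1/2}+b$ and $\Vr^{1/2}+b$ in decreasing order.
The left side equals $x^2-y^2-2b(x-y)$, so by \eqref{roots}
\[
(x-C^{1/2}y)(x+C^{-1/2}y)=x^2-y^2-2\gamma^{-1/2}xy
\le2b(x-y)\le2b(x+C^{-1/2}y).
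\]
Hence $x-b\le C^{1/2}y+b\le C^{1/2}\{(y-b)+2b\}$, which is the claim.

(b) Here $m_i=m$, $c_i=c$ and $z_0=\bar u$. Put $\Delta=\Vs-\Vr$; we may assume
$\Delta\neq0$. For $z=\bar u+tf$, inequality \eqref{key} reads
\[
\big(\Delta+2t\|f\|^2\big)^2\le4\big(\Vr+\|f\|^2\big)\big(D_0+mt^2\|f\|^2\big).
\]
Take $t=2D_0/(m\Delta)$ and divide by
$(\Delta^2+4D_0\|f\|^2/m)/\Delta^2$. This gives
\[
\Delta^2+4D_0\|f\|^2/m\le4D_0\big(\Vr+\|f\|^2\big),
\]
and so $\Delta^2\le4D_0\Vr$. The increments $u_i-u_{i-1}$ have average zero, so
\eqref{poincare} and \eqref{energy} give
$\gamma D_0\le c\av\|f+u_i-u_{i-1}\|^2\le\Vs$. Therefore
\[
(\Vs-\Vr)^2\le4\gamma^{-1}\Vs\Vr=(C+C^{-1}-2)\Vs\Vr,
\]
that is, $(\Vs-C\Vr)(\Vs-C^{-1}\Vr)\le0$.

(c) Define a seminorm on pairs of vectors by
$\mathcal N(x_1,x_2)^2=\sum_{i=1}^2(\|x_i\|^2-\|A_ix_i\|^2)$. With
$w=(A_1-A_2)g/2$ we have $A_1g=g-f+w$ and $A_2g=g-f-w$. Thus \eqref{energy}
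gives
\[
2\Vs=\mathcal N(u_1,u_2)^2,\qquad2\Vr=\mathcal N(g,g)^2+2\|w\|^2 .
\]
The differences $a_i=u_i-g$ satisfy $A_1a_1=a_2-w$ and $A_2a_2=a_1+w$. Setting
$y=a_2-a_1-w$, we obtain
\[
a_1-A_1a_1=-y,\qquad a_2-A_2a_2=y,\qquad\mathcal N(a_1,a_2)^2=2\ip wy .
\]
By \eqref{loss}, $(c_1+c_2)\|y\|^2\le\mathcal N(a_1,a_2)^2$, whence
$\mathcal N(a_1,a_2)\le2\|w\|/(c_1+c_2)^{1/2}$. The triangle and Cauchy--Schwarz
inequalities now give
\[
(2\Vs)^{1/2}\le\mathcal N(g,g)+\frac{2\|w\|}{(c_1+c_2)^{1/2}}
\le\Big(1+\frac2{c_1+c_2}\Big)^{1/2}(2\Vr)^{1/2}.\qedhere
\]
\end{proof}

For a Gibbs update paired with any invariant kernel we may take $h=(1/2,0)$, and
part (c) becomes
\[
\var(f,\Ps)\le3\var(f,\Pn).
\]
A familiar sampler shows that this cannot be improved.

\begin{exa}\label{exa:hmc}
Let $\pi$ be the standard normal law of $(q,p)\in\mathbb R^2$ and $f(q,p)=q$. Let
$\Pi_1$ be the Gibbs update of $p$, and let $\Pi_2$ be the Hamiltonian step
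$(q,p)\mapsto(aq+bp,-bq+ap)$, where $a\in[-1,1)$ and $b=(1-a^2)^{1/2}$. A
calculation in the spirit of \cite{BS}, given in the supplementary material,
yields
\[
\var(f,\Ps)=\frac{2(1+a)}{1-a},\qquad\var(f,\Pn)=\frac{5-a}{3(1-a)} .
\]
Alternation loses as soon as $a>-1/7$, and the ratio tends to $3$ as
$a\uparrow1$. Both kernels satisfy the skewed detailed balance of \cite{AL} for
the flip $p\mapsto-p$, which fixes $f$, so that property does not rescue the
ordering of \cite{And}. If $\Pi_2$ is made reversible by appending the flip, the
first variance is unchanged, the second becomes $(7+5a)/(1-a)$, and the ratio
tends to $1/3$. Finally, for $a=-1$ the two variances are $0$ and $1$. The
additive term in Theorem~\ref{thm:main}(a) therefore cannot be removed in
general.
\end{exa}

\section{Nearly reversible kernels with a prescribed ratio}

We now show that $C(h)$ is optimal in both directions, for every $k$ and every
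$h$. When $C(h)=\infty$ we read $1/C(h)$ as $0$.

\begin{thm}\label{thm:sharp}
Let $k\ge2$, $h\in[0,1)^k$, $\varepsilon>0$ and $1/C(h)<\rho<C(h)$. Let $\pi$ be
the standard normal distribution on $\mathbb R^3$. There are $\pi$-invariant
kernels $\Pi_1,\dots,\Pi_k$ and a linear function $f\ne0$ such that
\begin{enumerate}
\item[(i)] $\Pi_i$ stays put with probability at least $h_i$;
\item[(ii)] $\Pi_i(x,\cdot)\ge\delta\pi$ for all $i,x$ and some $\delta>0$, so
that both scans are uniformly ergodic and have absolutely summable covariances;
\item[(iii)] $\sup_{x,B}|\Pi_i(x,B)-R_i(x,B)|\le\varepsilon$ for some
$\pi$-reversible kernels $R_i$;
\item[(iv)] $\var(f,\Ps)=\rho\var(f,\Pn)$, and both variances are finite and at
least $\|f\|^2/\varepsilon$.
\end{enumerate}
\end{thm}

By (iv), no smaller constant can replace $C$ in any part of
Theorem~\ref{thm:main}, whatever multiple of $\|f\|$ is allowed in (a). If two of
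the $h_i$ vanish, no finite constant works in either direction.

The kernels are built from a minimiser in \eqref{gamma}. Suppose that
$h_i'=h_i+2\varepsilon<1$ for all $i$. \emph{Until the end of the proof,
$m_i,c_i,\gamma$ and $C$ are those of $h'$}; in particular $\gamma>0$. Take a
minimiser $\phi$, put $d_i=\phi_i-\phi_{i-1}$, and rescale so that
\[
\av c_id_i^2=1,\qquad\av m_i\phi_i^2=\gamma^{-1},\qquad\av m_i\phi_i=0 .
\]
Let $N=(1+\gamma^{-1})^{1/2}$ and $\chi_i=d_i-m_i\phi_i$. Since
$2\av\phi_id_i=\av d_i^2$, we have
\begin{equation}\label{chi}
\av\chi_i=0,\qquad\av\chi_i^2/m_i=\av c_id_i^2+\av m_i\phi_i^2=N^2 .
\end{equation}
For a parameter $\tau\in(C^{-1/2},C^{1/2})$ define
\[
\eta=\frac{2N\tau-\tau^2-1}4,\qquad\psi_i=\frac\tau N\chi_i,\qquad
\mu=\av\frac{\psi_id_i}{2m_i},\qquad\ell=\mu-\frac{\tau^2}2-\eta .
\]
By \eqref{roots}, $4\eta=(C^{1/2}-\tau)(\tau-C^{-1/2})>0$. Let $e_0,e_1,e_2$ be
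the standard basis of $\mathbb R^3$, and let $J$ be the skew-symmetric matrix
with $Je_0=0$, $Je_1=e_2$ and $Je_2=-e_1$. For small $\theta>0$ put
\[
\nu_i=\frac{\psi_i}{2m_i}\,e_1+\Big(\frac{d_i}{2m_i}-\phi_i\Big)e_2,\qquad
n_i=e_0+\theta\nu_i,\qquad
\alpha=\Big(\frac{\tau^2}2+\eta\Big)e_1+\Big(\frac12+\eta\Big)e_2,
\]
and $f(x)=\theta\ip\alpha x$. From the state $x$, the kernel $\Pi_i$ draws a
fresh sample from $\pi$ with probability $\eta\theta^2$. Otherwise it moves to
\[
\begin{cases}
x&\text{with probability }h_i+\varepsilon,\\
x-2\ip{n_i}x\,n_i/\|n_i\|^2&\text{with probability }m_i,\\
\exp(\theta^2\ell J/\varepsilon)\,x&\text{with probability }\varepsilon .
\end{cases}
\]
These three maps are orthogonal, so $\Pi_i$ leaves $\pi$ invariant. The only
non-reversible move is the last one, a rare rotation through a small angle.

\begin{lem}\label{lem:example}
As $\theta\downarrow0$ with $\varepsilon$ fixed, uniformly for $\tau$ in compact
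subsets of $(C^{-1/2},C^{1/2})$,
\[
\var(f,\Ps)=1+2\eta+O(\theta),\qquad\var(f,\Pn)=\tau^2+2\eta+O(\theta).
\]
\end{lem}

\begin{proof}
Identify $y\in\mathbb R^3$ isometrically with the function $\ip y\cdot$ in
$L_0^2(\mathbb R^3,\pi)$. Then $f=\theta\alpha$, and $\Pi_i$ acts on linear
functions as a matrix $A_i$ with $\|A_i\|\le1-\eta\theta^2$ and
\begin{equation}\label{expansion}
I-A_i=2m_i\frac{1-\eta\theta^2}{\|n_i\|^2}\,n_in_i^{\top}
+\theta^2(\eta I+\ell J)+O(\theta^4).
\end{equation}
The fraction in \eqref{expansion} is $1+O(\theta^2)$. The covariances decay
geometrically, so the two asymptotic variances exist and are given by \eqref{V},
where $g$ and the $u_i$ solve \eqref{poisson} for these matrices. We shall solve
\eqref{poisson} approximately.

Using \eqref{chi} and $d_i/(2m_i)-\phi_i=\chi_i/m_i-d_i/(2m_i)$ for the first
identity, and $2\av\phi_id_i=\av d_i^2$ for the second, we find
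\[
\av\psi_i\nu_i=\frac{\tau^2}2e_1+(N\tau-\mu)e_2,\qquad
\av d_i\nu_i=\mu e_1+\frac12e_2 .
\]
The definitions of $\eta$ and $\ell$ therefore give two expressions for $\alpha$:
\begin{equation}\label{alpha}
\alpha=(\av\psi_i\nu_i)+\eta e_1+\ell e_2=(\av d_i\nu_i)+\eta e_2-\ell e_1 .
\end{equation}

For the random scan take $\tilde g=e_1/\theta$. Then
$\ip{n_i}{\tilde g}=\psi_i/(2m_i)$, and by \eqref{expansion}
\[
(I-A_i)\tilde g=\psi_i(e_0+\theta\nu_i)+\theta(\eta e_1+\ell e_2)+O(\theta^2).
\]
As $\av\psi_i=0$, the first expression in \eqref{alpha} shows that
$\av(I-A_i)\tilde g=f+O(\theta^2)$.

For the deterministic scan define $\xi_i\in\operatorname{span}(e_1,e_2)$ by
$\xi_0=0$ and $\xi_i-\xi_{i-1}=d_i\nu_i-\av d_j\nu_j$. These increments sum to
zero, so $\xi_k=\xi_0$. Take $\tilde u_i=e_2/\theta+\phi_ie_0+\theta\xi_i$. Then
$\ip{n_i}{\tilde u_i}=d_i/(2m_i)+O(\theta^2)$, and by \eqref{expansion} and the
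second expression in \eqref{alpha}
\[
(I-A_i)\tilde u_i=d_i(e_0+\theta\nu_i)+\theta(\eta e_2-\ell e_1)+O(\theta^2)
=f+\tilde u_i-\tilde u_{i-1}+O(\theta^2).
\]

Both equations in \eqref{poisson} thus hold with residuals $O(\theta^2)$. Each is
a fixed point equation whose linear part has norm at most $1-\eta\theta^2$, so
$g-\tilde g$ and $u_i-\tilde u_i$ are $O(1)$. Substituting in \eqref{V} with
$f=\theta\alpha$ gives $\Vs=2\ip\alpha{e_2}+O(\theta)$ and
$\Vr=2\ip\alpha{e_1}+O(\theta)$, as claimed. The estimates are uniform because
on a compact set of values of $\tau$ all the parameters are bounded and $\eta$ is
bounded away from zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Decreasing $\varepsilon$ only strengthens the conclusion. By continuity of
$\gamma$ we may therefore assume that all $h_i'<1$ and that $C^{-1}<\rho<C$ for
$C=C(h')$. Since $\eta$ vanishes at $\tau=C^{\pm1/2}$, the quotient
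$(1+2\eta)/(\tau^2+2\eta)$ tends to $C$ and to $C^{-1}$ at the two ends of the
range of $\tau$. Choose $\tau_1<\tau_2$ at which it lies strictly on opposite
sides of $\rho$. By Lemma~\ref{lem:example}, for all small $\theta$ both
variances are bounded away from zero on $[\tau_1,\tau_2]$, and their ratio also
lies on opposite sides of $\rho$ at $\tau_1$ and $\tau_2$. The ratio is
continuous in $\tau$, so it equals $\rho$ somewhere in between. As
$\|f\|=O(\theta)$, this gives (iv) for small $\theta$.

For small $\theta$ we also have $(1-\eta\theta^2)(h_i+\varepsilon)\ge h_i$, which
is (i). Property (ii) holds with $\delta=\eta\theta^2$. For (iii), obtain $R_i$
from $\Pi_i$ by replacing the rotation with the identity. It is a mixture of
independent sampling, the identity and a $\pi$-preserving involution, and so it
is reversible.
\end{proof}

\begin{rem}
The continuous state space is only a convenience. Let $E_n$ be the conditional
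expectations given an increasing sequence of finite partitions that generate the
Borel sets. The operators $E_n\Pi_iE_n$ define Markov chains on the cells and
inherit (i)--(iii). They converge strongly to $\Pi_i$ and have norm at most
$1-\delta$ on centred functions, so the two asymptotic variances of $E_nf$
converge to those of $f$. Thus $C(h)$ is also optimal among finite chains.
\end{rem}

\begin{rem}
When every $h_i$ is $1/2$, the constant $C$ equals $2$ for $k=2$ and about
$2.215$ for $k=3$, and it is of order $k^2$ for large $k$. A cycle of lazy
kernels can therefore \emph{gain} a factor of order $k^2$ over the random scan.
With reversibility the gain is at most $2$, a factor familiar from \cite{GMW}
and, for spectral gaps, from \cite{Kwon}. Indeed, if the $A_i$ are self-adjoint
with $0\le A_i\le I$, then $0\le L_i\le I-A_i^2$, and by the Cauchy--Schwarz
inequality and \eqref{energy}
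\[
\ip fg=\av\ip{L_iu_i}g\le\Vs^{1/2}\ip fg^{1/2},
\qquad\text{so}\qquad\Vr+\|f\|^2\le2\Vs .
\]
\end{rem}

\section{Conclusions and perspectives}

The ordering of \cite{And} does not extend to kernels within any fixed total
variation distance of reversible ones, even with a finite constant in place of
$1$. Under \eqref{H} it is replaced by a two-sided comparison whose optimal
constant is \eqref{C}, and this constant favours neither scan. Two questions are
left open. We have not optimised the additive term in
Theorem~\ref{thm:main}(a), and for $k\ge3$ and unequal $h_i$ we have not
determined the best purely multiplicative upper bound on $\var(f,\Ps)$. Also, the
rotation in our examples is small in absolute terms, but its effect is comparable
with the rate of relaxation. It would be interesting to find the optimal constant
when, in addition to \eqref{H}, a sector condition limits the non-reversible part
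relative to the Dirichlet form.

\appendix
\section{Appendix}

\begin{proof}[Proof of Proposition~\ref{prop:abel}]
The random scan is a cycle of length one, so we treat $\Ps$. Let $W_M(i)$ be the
variance of $\sum_{t=0}^{M-1}f(X_t)$ when $X_0\sim\pi$ and the first kernel
applied is $\Pi_i$, and let $W_M=\av W_M(i)$. Starting with $\Pi_i$ amounts to
shifting the window of summation by $i-1$ steps. Hence
$|W_M(i)^{1/2}-W_M(1)^{1/2}|\le2k\|f\|$, and $W_M/M\to\var(f,\Ps)$. Expanding the
square,
\[
W_M=M\|f\|^2+2\sum_{s=1}^{M-1}(M-s)\,r_s(\Ps).
\]
Since $|r_s(\Ps)|\le\|f\|^2$ and
$\sum_{M>s}(M-s)\lambda^{M-1}=\lambda^s/(1-\lambda)^2$, we obtain
\[
\var_\lambda(f,\Ps)=\sum_{M\ge1}(1-\lambda)^2M\lambda^{M-1}\,\frac{W_M}M .
\]
The weights $(1-\lambda)^2M\lambda^{M-1}$ sum to one and each tends to zero as
$\lambda\uparrow1$. The result follows, whether the limit is finite or not.
\end{proof}

\section{Supplementary material}

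We give the calculations for Example~\ref{exa:hmc}. Under alternation, with or
without the flip, each value of $q$ is recorded twice, and the successive values
form a stationary autoregression with coefficient $a$ and unit variance. This
gives $\var(f,\Ps)=2(1+a)/(1-a)$.

The span of the functions $q$ and $p$ is invariant under all the kernels. In the
orthonormal basis $(q,p)$ the matrix of $2(I-\Pn)$ is
\[
\begin{pmatrix}1-a&b\\-b&2-a\end{pmatrix}\quad\text{without the flip},\qquad
\begin{pmatrix}1-a&-b\\-b&2+a\end{pmatrix}\quad\text{with it},
\]
with determinants $3(1-a)$ and $1-a$. On this span $\Pn$ has norm less than one.
Otherwise $\Pi_1$ and $\Pi_2$ would send some unit vector to the same unit vector,
which would have to be $\pm q$, whereas $\Pi_2q\ne q$. Therefore
$\var(f,\Pn)=2\ip f{(I-\Pn)^{-1}f}-1$, which in the two cases equals
\[
\frac{4(2-a)}{3(1-a)}-1=\frac{5-a}{3(1-a)}\qquad\text{and}\qquad
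\frac{4(2+a)}{1-a}-1=\frac{7+5a}{1-a}.
\]

\end{document}
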